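# A short proof that checking morality is NP-complete for bounded degree graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Markov blanket of a variable is a minimal set of variables that shields it from all the others [Pearl, 1988]. When a Bayesian network is faithful, the blankets are the neighbourhoods in its moral graph. A symmetric family of learned blankets therefore comes from a directed acyclic graph (DAG) exactly when the undirected graph it defines is moral.

[Verma and Pearl, 1993] showed that checking morality is NP-complete. Their reduction has 32 nodes per variable, 22 nodes per clause and an auxiliary gadget, from which forced directions are traced through the whole graph. The manuscript *Weak recursively simplicial graphs* [WRS] adapts that reduction to obtain its main theorem (Theorem 3 there): the problem stays NP-complete for maximum degree 5. It also characterizes moral graphs by an elimination process, and proposes polynomial time algorithms for maximum degrees 3 and 4. The same results appear in [Li *et al.*, 2019].

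This paper makes three contributions. First, it proves the main theorem by a simpler reduction, from a standard form of satisfiability with bounded occurrences. There are 10 nodes per variable, at most 15 per clause and no auxiliary gadget. Soundness comes down to inspecting three edges. Second, it gives short proofs of the characterization and of the degree 3 algorithm. Third, it corrects the degree threshold, because the new reduction already works for maximum degree 4. **The claim of a polynomial time algorithm for maximum degree 4 is therefore false unless P = NP.** Section 4.3 exhibits a graph on which the proposed algorithm makes an invalid step.

Three ideas are kept from Verma and Pearl: a direction inside a gadget encodes a truth value, a clique forces a choice in each clause, and edges lying in no triangle carry constraints between gadgets. The ordered covers used below are an analogue of the clique cover description of competition graphs in [Dutton and Brigham, 1983]. In that literature, moral graphs are called phylogeny graphs [Roberts and Sheng, 1998]. The only result used without proof is the NP-completeness of 3-CNF satisfiability, with exactly three literals per clause [Garey and Johnson, 1979].

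## 2 Preliminary

Graphs are finite and simple. We write $N(v)$ for the set of neighbours of $v$, $N[v]$ for $N(v)\cup\{v\}$, and $\Delta(G)$ for the maximum degree. A *clique* is a set of pairwise adjacent nodes, and $v$ is *simplicial* if $N[v]$ is a clique.

**Definition 1** The **family** of a node in a DAG consists of the node and its parents. The **moral graph** of the DAG joins two nodes whenever some family contains both. A graph is **moral** if it is the moral graph of some DAG.

**Definition 2** The graph with no nodes is **weak recursively simplicial** (WRS). Any other graph $G$ is WRS if $G-x-E'$ is WRS for some simplicial node $x$ and some set $E'$ of edges between neighbours of $x$.

**Definition 3** An **ordered cover** of $G$ consists of a linear order $<$ on the nodes and, for each node $v$, a clique $K(v)$ whose first node is $v$, such that every edge lies in some $K(v)$. We say that $v$ **covers** the edges lying in $K(v)$.

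*Remark 1* If $w$ covers $uv$, then $w$ is $u$, $v$ or a common neighbour of the two. Moreover, $w\le u$ and $w\le v$.

**Definition 4** A subgraph $H$ of $G$ is **closed** if every triangle of $G$ with an edge in $H$ has all three edges in $H$.

## 3 Weak recursively simplicial graphs

We first show that Definitions 1, 2 and 3 describe the same graphs.

**Lemma 1** *A graph is moral if and only if it has an ordered cover.*

*Proof* Given a DAG, order its nodes with children before parents and let $K(v)$ be the family of $v$. This is an ordered cover of its moral graph.

Conversely, given an ordered cover of $G$, let $K(v)\setminus\{v\}$ be the parents of $v$. Every arc points to an earlier node, so the result is a DAG. Its families are cliques of $G$ that together contain every edge, so its moral graph is $G$. □

**Lemma 2** *A graph has an ordered cover if and only if it is WRS.*

*Proof* We use induction on the number of nodes, the empty case being clear. Let $x$ be the first node of an ordered cover of $G$. It belongs to no $K(v)$ with $v\ne x$, so $K(x)=N[x]$ and $x$ is simplicial. Let $E'$ consist of the edges of $G-x$ that only $x$ covers. These edges join neighbours of $x$, and the remaining cliques form an ordered cover of $G-x-E'$. Hence $G$ is WRS.

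Conversely, let $x$ and $E'$ be as in Definition 2. Take an ordered cover of $G-x-E'$ and put $x$ in front, with $K(x)=N[x]$. This is an ordered cover of $G$. □

**Theorem 1** *The moral graphs are exactly the WRS graphs.*

*Proof* Combine Lemmas 1 and 2. □

In particular, attaching a new leaf to a moral graph keeps it moral. The next lemma serves both the reduction and the degree 3 algorithm.

**Lemma 3** *Let $G$ have an ordered cover, and let $H$ be a closed subgraph of $G$.*

*(a) $H$ is moral.*

*(b) If the first node $v$ of $H$ is not isolated in $H$, then $K(v)=N_H[v]$ and $v$ is simplicial in $H$.*

*Proof* Let $Q$ be a clique of $G$ containing an edge $yy'$ of $H$. By closedness, the triangles $yy'w$ in $Q$ lie in $H$, so $y$ is adjacent in $H$ to all other nodes of $Q$. Then the triangles $yww'$ in $Q$ also lie in $H$. Thus $Q$ is a clique of $H$. It follows that if $w$ covers an edge of $H$, then $w\in V(H)$ and $K(w)$ is a clique of $H$.

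(a) Restrict the order to $V(H)$, and replace $K(w)$ by $\{w\}$ whenever $w$ covers no edge of $H$. This is an ordered cover of $H$.

(b) An edge of $H$ at $v$ is covered by some $w\in V(H)$ with $w\le v$, that is, by $v$. So $K(v)$ is a clique of $H$ containing $N_H[v]$, and the two sets are equal. □

## 4 Complexity

The case $k=5$ of the following theorem is the main theorem of [WRS].

**Theorem 2** *For every fixed $k\ge4$, checking morality is NP-complete for connected graphs $G$ with $\Delta(G)=k$.*

We prove it first, and then turn to the algorithms for degrees 3 and 4.

### 4.1 Reduction of 3-CNF to graph morality

**Definition 5** A CNF formula is **sparse** if every clause has two or three literals, every variable occurs exactly three times, every literal occurs at most twice, and the incidence graph of variables and clauses is connected.

**Lemma 4** *Satisfiability of sparse formulas is NP-hard.*

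This is the usual splitting of variables [Tovey, 1984]. The short argument is recalled in the appendix.

Given a sparse formula $\varphi$, build a graph $G_\varphi$ as follows (Figure 1).

1. **Variables.** For each variable $x$, take a gadget $X_x$ on ten nodes, consisting of the triangles $u_{i-1}q_ir_i$ and $q_ir_iu_i$ for $i=1,2,3$. Its *ends* are $s_x=u_0$ and $s_{\bar x}=u_3$. Assign $r_1,r_2,r_3$ bijectively to the three occurrences of the variable, and write $r_o$ for the node assigned to the occurrence $o$.
2. **Occurrences.** For each occurrence $o$ of a literal $\ell$, take a new path $p_oa_ob_ot_o$ and a new node $z_o$ adjacent to all four of its nodes. Add the two *links* $a_or_o$ and $b_os_\ell$.
3. **Clauses.** For each clause $C$, form a complete graph $T_C$ on the two or three nodes $t_o$ with $o$ in $C$.

```
    q1      q2      q3                   r     s
   / | \   / | \   / | \                 |     |
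 u0  |  u1   |  u2   |  u3         p --- a --- b --- t
   \ | /   \ | /   \ | /            \     \   /     /
    r1      r2      r3               `----- z -----'
```

Fig. 1: A variable gadget (left), and an occurrence with its two links (right).

When an occurrence $o$ of $\ell$ in $C$ is fixed, we drop the subscripts and write $s$ for $s_\ell$. Then

$$N(p)=\{a,z\},\qquad N(z)=\{p,a,b,t\},\qquad N(a)=\{p,z,b,r\},$$

$$N(b)=\{a,z,t,s\},\qquad N(t)=\{b,z\}\cup (V(T_C)\setminus\{t\}).$$

Each $q_i$ has degree 3. The nodes $u_1,u_2$ and $r_i$ have degree 4. An end has two neighbours in its gadget and at most two links. Hence $\Delta(G_\varphi)=4$. The graph is connected because the incidence graph of $\varphi$ is.

*Remark 2* The lists above show that no link lies in a triangle, and that $z$ is the only node forming a triangle with $ab$ or with $bt$. Each $X_x$ is closed, since only links leave it. Each $T_C$ is closed, since no node outside it has two neighbours in it.

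**Lemma 5** *If $G_\varphi$ is moral, then $\varphi$ is satisfiable.*

*Proof* Fix an ordered cover. By Lemma 3(b), the first node of $X_x$ is simplicial in $X_x$. The nodes $q_i$ and $r_i$ have the non-adjacent neighbours $u_{i-1},u_i$. For $i=1,2$, the node $u_i$ has the non-adjacent neighbours $q_i,q_{i+1}$. So the first node is an end $s_\ell$. Give $x$ the value that makes $\ell$ **false**.

Consider an occurrence of a false literal. Its node $s$ is first in its variable gadget, so $s<r$, and $K(s)$ lies inside that gadget by Lemma 3(b). Remarks 1 and 2 now determine which nodes cover the three edges $bs$, $ab$ and $bt$.

1. *$b$ covers $bs$.* The candidates are $b$ and $s$, and $b\notin K(s)$. Since $bs$ lies in no triangle, we obtain $K(b)=\{b,s\}$ and $b<s$.
2. *$z$ covers $ab$.* The candidates are $a,b,z$, and step 1 excludes $b$. If $a$ covered $ab$, then $a<b<s<r$, so $a$ would also have to cover the link $ar$. The clique $K(a)$ would then contain the non-adjacent nodes $b$ and $r$.
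3. *$t$ covers $bt$.* The candidates are $b,z,t$. Step 1 excludes $b$. Step 2 excludes $z$, because $a\in K(z)$ is not adjacent to $t$.

Now take any clause $C$, and let $t_o$ be the first node of $T_C$. Lemma 3(b) gives $K(t_o)=V(T_C)$, so $t_o$ does not cover $b_ot_o$. By step 3, the literal of $o$ is true. Hence $C$ is satisfied. □

**Lemma 6** *If $\varphi$ is satisfiable, then $G_\varphi$ is moral.*

*Proof* Fix a satisfying assignment, and select one occurrence of a true literal in each clause. We list an ordered cover in six stages. An entry $(v,\dots)$ means that $v$ comes next in the order and that $K(v)$ is the set of nodes in the entry.

1. For each occurrence, list $(p,a,z)$.
2. For each selected occurrence, list $(z,b,t)$, and then $t$ with $K(t)=V(T_C)$.
3. For each unselected occurrence, list $(t,z,b)$, $(z,a,b)$, $(a,r)$, $(b,s)$.
4. Traverse each $X_x$ from the end of its false literal. If $x$ is false, list $(u_{i-1},q_i,r_i)$, $(q_i,r_i,u_i)$ for $i=1,2,3$. If $x$ is true, list $(u_i,q_i,r_i)$, $(q_i,r_i,u_{i-1})$ for $i=3,2,1$.
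5. For each selected occurrence, list $(r,a)$, $(a,b)$, $(b,s)$.
6. List the remaining nodes with singleton cliques. These are the nodes $r$ of unselected occurrences and the ends of true literals.

Every node is placed once, and every entry is a clique whose other members are placed later. In stage 5 this uses that a selected literal is true, so its end $s$ waits until stage 6.

Stage 2 covers each $T_C$, and stage 4 covers each $X_x$. For each occurrence, stage 1 covers $pa,pz,az$. Its other edges $zb,zt,bt,ab,ar,bs$ are covered in stages 2 and 5 if it is selected, and in stage 3 otherwise. By Lemma 1, $G_\varphi$ is moral. □

*Proof of Theorem 2* A DAG is a certificate of morality that can be checked in polynomial time, so the problem is in NP. The graph $G_\varphi$ is built in polynomial time, so Lemmas 4, 5 and 6 give NP-hardness for $k=4$.

For $k>4$, attach $k-2$ new leaves to one node $p_o$. The resulting graph is connected and has maximum degree exactly $k$. If $G_\varphi$ is moral, so is the new graph, by Theorem 1. The converse holds by Lemma 3(a), since $G_\varphi$ is a closed subgraph of it. □

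### 4.2 Maximum degree 3

The algorithm in this section is that of [WRS]. Lemma 3 gives a short proof of its correctness.

**Lemma 7** *Let $\Delta(G)\le3$, let $x$ be simplicial, and let $G'=G-x-E(G[N(x)])$. Then $G$ is moral if and only if $G'$ is.*

*Proof* If $G'$ is moral, so is $G$, by Theorem 1. Suppose that $G$ is moral.

If no node outside $N[x]$ has two neighbours in $N[x]$, then a triangle that loses one edge in passing to $G'$ loses all three. So $G'$ is closed, and it is moral by Lemma 3(a).

Otherwise some $y\notin N[x]$ has two neighbours $u,v\in N(x)$. The degree bound gives $N(u)=\{x,v,y\}$ and $N(v)=\{x,u,y\}$. As $x$ is simplicial, $N(x)=\{u,v\}$. The only triangles meeting $\{x,u,v\}$ are then $xuv$ and $uvy$, and neither has an edge in $G-\{x,u,v\}$. That subgraph is therefore closed, hence moral. Attaching the leaves $u$ and $v$ to $y$ turns it into $G'$. □

**Theorem 3** *Morality is decidable in polynomial time for graphs with $\Delta(G)\le3$.*

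*Proof* While there is a simplicial node, choose one and replace $G$ by $G'$. Each round takes polynomial time, removes a node and, by Lemma 7, preserves the answer. The final graph has no simplicial node, so by Theorem 1 it is moral exactly when it is empty. □

### 4.3 The proposed algorithm for maximum degree 4

Theorem 2 conflicts with the degree 4 result of [WRS] (Theorem 5 and Algorithm 3 there) and [Li *et al.*, 2019], so we identify a step that fails.

The last branch of that algorithm, called $H_{3b}$ in [WRS], concerns a stack of three triangles $v_1v_2v_4$, $v_2v_4v_5$, $v_2v_5v_3$. Here $v_1$ is simplicial and $v_3$ is not. Outside the stack, $v_4$ and $v_5$ are joined by a path but have no common neighbour. When no earlier branch applies, the algorithm takes any such $v_1$ and deletes it together with the edge $v_2v_4$.

In $G_\varphi$, the simplicial nodes are exactly the nodes $p_o$. Each is in this situation, with $(v_1,\dots,v_5)=(p,z,t,a,b)$. So the algorithm may begin by deleting any $p_o$ together with $a_oz_o$.

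**Proposition 1** *Let $\varphi=(x\vee y)\wedge(x\vee\bar y)\wedge(\bar x\vee\bar y)$, and let $o$ be the occurrence of $y$ in the first clause. The 50-node graph $G_\varphi$ is moral, but $G_\varphi-p_o-a_oz_o$ is not.*

*Proof* The formula is sparse, and its only satisfying assignment makes $x$ true and $y$ false. By Lemma 6, $G_\varphi$ is moral.

Suppose the smaller graph has an ordered cover. Then $a_o\notin K(z_o)$. Putting $(p_o,a_o,z_o)$ in front gives an ordered cover of $G_\varphi$ in which $z_o$ does not cover $a_ob_o$. The proof of Lemma 5 turns this cover into a satisfying assignment. By step 2 of that proof, the assignment makes $y$ true, a contradiction. □

## 5 Conclusion

Checking morality takes polynomial time up to maximum degree 3 and is NP-complete for every maximum degree from 4 on. The same threshold applies to the size of the largest blanket when a family of Markov blankets is tested for consistency with a DAG. Both sides rest on Lemma 3: an ordered cover of a graph induces one on each closed subgraph.

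## 6 Appendix

*Proof of Lemma 4* Start with a 3-CNF formula on the variables $x_1,\dots,x_n$. Add the clauses $x_i\vee\bar x_i\vee x_{i+1}$ for $1\le i<n$. They are always true, and they make the incidence graph connected.

Next, for each variable with $m$ occurrences, use new variables $y_1,\dots,y_m$ in those occurrences, one in each, keeping the signs. Add the clauses $\bar y_j\vee y_{j+1}$ for $j=1,\dots,m$, where $y_{m+1}=y_1$. These clauses hold exactly when all the $y_j$ are equal, so satisfiability is unchanged. They also keep the incidence graph connected.

Each $y_j$ occurs once in an old clause, and once with each sign in the new clauses. The resulting formula is therefore sparse, and it is built in polynomial time. □

## References

[Dutton and Brigham, 1983] R. D. Dutton and R. C. Brigham. A characterization of competition graphs. *Discrete Applied Mathematics*, 6:315–317, 1983.

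[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[Li *et al.*, 2019] Y. Li, K. Korb, and L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Roberts and Sheng, 1998] F. S. Roberts and L. Sheng. Phylogeny numbers. *Discrete Applied Mathematics*, 87:213–228, 1998.

[Tovey, 1984] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8:85–89, 1984.

[Verma and Pearl, 1993] T. S. Verma and J. Pearl. Deciding morality of graphs is NP-complete. In *Uncertainty in Artificial Intelligence*, pages 391–399, 1993. arXiv:1303.1501.

[WRS] *Weak recursively simplicial graphs*. Unsigned, undated manuscript.
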